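# Exponential Locality of Fair Network Utility Maximization (NUM) on Bounded-Degree Networks with Gaussian Capacity Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Known guarantees for distributed NUM either require a number of rounds polynomial in $1/\epsilon$ or depend on the conditioning of the instance. We show that any fixed amount of Gaussian noise in the capacities removes both limitations. We assume bounded route lengths, a bounded number of sources per link, and normalized utilities of bounded elasticity, such as $\alpha$-fair utilities with weights in a fixed range. Nominal capacities from a fixed range are multiplied by independent factors $e^{\sigma\xi}$, with $\xi$ standard Gaussian. For every $\sigma>0$, the expected sensitivities of the optimal rates decay exponentially with distance, at a rate independent of the size and topology of the network. Consequently, if each of the $N$ sources solves the NUM on its own neighborhood of radius $O(\log(N/\epsilon))$, then all rates and prices are $\epsilon$-accurate with probability $1-\epsilon$. On networks of polynomial growth, messages and local problems have polylogarithmic size, and a given source needs only $O(\log(1/\epsilon))$ rounds. This last bound is optimal, while $\Omega(1/\epsilon)$ rounds are necessary without noise. Our constants deteriorate rapidly as $\sigma\to0$.**

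## I. Introduction

In Network Utility Maximization (NUM), sources with fixed routes share links of limited capacity, and their rates are chosen to maximize total utility [2], [3]. Dual decomposition solves this problem by exchanging prices between links and sources, but it converges slowly. Newton methods were proposed as a remedy in [4], [5]. Bai and Raghunathan [1] wrote the price problem as a complementarity system and used sensitivities to obtain local superlinear convergence under linear independence and strict complementarity. Their method is centralized. They left open how to distribute it and keep its speed.

The relevant cost in a network is the number of communication rounds. General bounds for fair allocation are polynomial in $1/\epsilon$ [6]–[8]. Linear convergence is known with instance-dependent error bound constants [9]. A few rounds can suffice only if distant data have little influence on the solution. Exponential decay of this influence has been proved under a spectral gap [10] and under a uniform version of linear independence [11]. For NUM, such a hypothesis concerns the unknown set of saturated links, and it fails even on a line.

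It is natural to ask whether the slow instances survive a small random perturbation, as in smoothed analysis [12]. For belief propagation on flow problems, perturbation gives iteration bounds polynomial in the size of the network [13]. Decay of correlations in random optimization problems is known when the randomness is strong relative to the interactions or the degrees are very small [14]. Weak noise is more delicate. In the Ising model, a weak random field forces exponential decay in the plane [15], [16], but not in three dimensions [17].

### A. Our Contribution

We show that in NUM weak noise suffices on every topology of bounded degree. The utilities must have bounded elasticity. The capacities must be independent, with regular densities whose support is unbounded above. These conditions are stated as Assumptions 1–3, and under them we prove the following.

- The expected sensitivities of the optimal rates decay exponentially with distance (Theorem 1). Nothing is assumed about the conditioning of the saturated links or the size of their clusters.
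- Independent local solves of radius $O(\log(N/\epsilon))$ recover all rates and prices with probability $1-\epsilon$ (Theorems 2 and 3). A solver such as that of [1] can therefore be distributed without any coordinating iteration. Messages have polylogarithmic size under polynomial growth, but may be large otherwise.
- Under polynomial growth, a given source needs $O(\log(1/\epsilon))$ rounds. On a line, $\Omega(\log(1/\epsilon))$ rounds are necessary with lognormal noise, and $\Omega(1/\epsilon)$ without noise (Theorem 4).

The proof starts from the density of the optimal prices, which contains the determinant of the Newton matrix. The cost of dropping an active constraint has a Schur complement in its denominator, and this determinant cancels it. The main new step, Lemma 6, uses the cancellation to drop arbitrarily many constraints while losing only a constant factor.

The surrounding tools are borrowed. A change of variables like that of Lemma 2 is used for the Lasso in [18]. Ratios of Gram determinants are familiar as conditional intensities of determinantal processes [19]. Local modification, Russo's formula and path counting come from percolation [20]. The final iteration is Widman's hole-filling argument [21].

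### B. Notation

There are $N$ sources and $L$ links. The binary routing matrix $R$ has rows $R_l$, and $I_l$ is the set of sources using link $l$. Two sources are *adjacent* if they share a link, and distances refer to this graph. For a vector $u$ and a set $Z$, $\|u\|$ is the Euclidean norm and $\|u\|_Z^2=\sum_{i\in Z}u_i^2$. The $i$-th unit vector is $e_i$.

The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, all constants depend only on the parameters $\Delta,K,\kappa$ of Assumptions 1–3.

### C. Organization of paper

Section II states the model and computes the distribution of the optimal prices. Section III proves the decay of sensitivities. Section IV gives the algorithm and its guarantees. Section V contains the lower bounds, and Section VI concludes.

## II. NUM as Random Complementarity Equations

We consider the problem

$$\max_{x\ge0}\ \sum_{i=1}^N U_i(x_i)\quad\text{s.t.}\quad Rx\le c. \tag{1}$$

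It splits over connected components, so we take the network to be connected. Fix an integer $\Delta\ge2$, a number $K\ge2$ and a function $\kappa:[1,\infty)\to[1,\infty)$.

**Assumption 1:** Each source uses between $1$ and $\Delta$ links. Each link carries between $1$ and $\Delta$ sources.

**Assumption 2:** Each $U_i$ is twice continuously differentiable on $(0,\infty)$, with $U_i'>0$. The number $U_i'(1)$ and the elasticity $-xU_i''(x)/U_i'(x)$, for every $x>0$, lie in $[1/K,K]$.

**Assumption 3:** The capacities $c_l>0$ are independent. They have densities $p_l\le K$ and satisfy $\mathbb E\,e^{|\ln c_l|/K}\le K$. For every $M\ge1$,

$$p_l(y)\le\kappa(M)\,p_l(y')\quad\text{whenever } 1/M\le y\le y'\le M. \tag{2}$$

*Remark 1:* Assumption 2 covers $U_i'(x)=w_ix^{-\alpha_i}$ with $w_i,\alpha_i\in[1/K,K]$, and hence weighted proportional fairness. Assumption 3 covers $c_l=\bar c_le^{\sigma\xi_l}$, where the $\bar c_l$ lie in a fixed compact subset of $(0,\infty)$, $\sigma>0$ is fixed, and the $\xi_l$ are independent standard Gaussian, Laplace or exponential variables. It also covers additive Gaussian noise conditioned on $c_l>0$. It excludes distributions of bounded support.

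We will later switch off distant sources gradually. For this purpose we fix factors $t_i\in(0,1]$ and replace $U_i(x)$ by $t_iU_i(x/t_i)$. Problem (1) is the case in which all $t_i=1$. No constant below depends on these factors.

Integrating the elasticity bound gives

$$\begin{aligned}K^{-1}x^{-K}&\le U_i'(x)\le Kx^{-1/K}&&(x\ge1),\\ K^{-1}x^{-1/K}&\le U_i'(x)\le Kx^{-K}&&(x\le1).\end{aligned}\tag{3}$$

In particular, the optimal rate vector $x^*$ is unique and positive. At a route price $q_i>0$, the demand $x_i$ solves $U_i'(x_i/t_i)=q_i$. Its sensitivity $d_i=-dx_i/dq_i$ satisfies

$$1/K\le q_id_i/x_i\le K. \tag{4}$$

For $\lambda\in\Omega=\{\lambda\ge0:R^T\lambda>0\}$, put $q=R^T\lambda$ and let $y(\lambda)=Rx$ be the resulting loads. As in [1], the optimal prices $\lambda^*$ are the solutions in $\Omega$ of

$$0\le\lambda\ \perp\ c-y(\lambda)\ge0. \tag{5}$$

Write $A=\{l:\lambda_l>0\}$, $D=\operatorname{diag}(d_i)$ and $a_l=D^{1/2}R_l^T$. For a set $B$ of links, let $H_B$ be the Gram matrix of $(a_l)_{l\in B}$, and let $\Pi_B$ be the orthogonal projection onto their span. Thus $H_A$ is the Newton matrix of the active equations in (5). Define

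$$h_l(B)=\|(I-\Pi_B)a_l\|^2.$$

This quantity does not increase when $B$ grows. For $l\notin B$ it satisfies

$$\det H_{B\cup l}=h_l(B)\det H_B. \tag{6}$$

All these objects depend on $\lambda$. They are evaluated at $\lambda^*$ unless another price vector is specified.

**Lemma 1:** Let $z\ge2$. If $c_l\ge1/z$, then $\lambda_l^*\le z^C$. If all capacities on the route of source $i$ lie in $[1/z,z]$, then

$$x_i^2/d_i\le z^Ct_i^{1/K}.$$

If in addition $t_i=1$, then $q_i,x_i,d_i\in[z^{-C},z^C]$.

*Proof:* A link with positive price is saturated, so some source $j$ on it has $x_j\ge c_l/\Delta$. Hence $\lambda_l^*\le q_j\le U_j'(1/(\Delta z))\le z^C$. Summing over the route gives $q_i\le z^C$, and feasibility gives $x_i\le z$.

If $x_i\le t_i$, then $x_iq_i\le t_iz^C$. Otherwise (3) gives $x_iq_i\le Kt_i^{1/K}x_i^{1-1/K}\le Kt_i^{1/K}z$. The displayed bound now follows from (4). When $t_i=1$, the upper bounds on $x_i$ and $q_i$ yield lower bounds on $q_i$ and $x_i$ through (3). Then (4) bounds $d_i$. ■

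Call $c$ *nondegenerate* if the saturated links have linearly independent rows and positive prices. Let $G_l(y)=\mathbb P(c_l>y)$. We equip each coordinate of $\lambda$ with Lebesgue measure on $(0,\infty)$ plus a unit mass at $0$.

**Lemma 2:** Almost surely $c$ is nondegenerate and $\lambda^*$ is unique. The density of $\lambda^*$ on $\Omega$ is

$$\rho(\lambda)=\det H_A(\lambda)\prod_{l\in A}p_l(y_l(\lambda))\prod_{l\notin A}G_l(y_l(\lambda)). \tag{7}$$

*Proof:* If a dependent set of rows is saturated by some $x$, then $c$ lies in one of finitely many proper subspaces. These subspaces do not depend on the factors $t_i$. Outside them, $\lambda^*$ is unique.

Fix a set $A$ that has independent rows and meets every route. Set $\lambda_l=0$ for $l\notin A$. The map $\lambda_A\mapsto y_A(\lambda)$ on $(0,\infty)^A$ has the negative definite Jacobian $-H_A$. It is therefore injective, and a diffeomorphism onto its image.

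Such a $\lambda$ solves (5) exactly when $c_A=y_A(\lambda)$ and $c_l\ge y_l(\lambda)$ for $l\notin A$. Given $c_A$, equality in one of the latter conditions has probability zero. Independence and the change of variables from $c_A$ to $\lambda_A$ give (7). For dependent $A$, both the probability and the determinant vanish. ■

**Lemma 3:** Let $c$ be nondegenerate. Suppose the sources in a set $\Gamma$ have a common factor $t_i=\tau$, and let a dot denote $\tau\,d/d\tau$. Put $b_i=x_i/\sqrt{d_i}$ on $\Gamma$ and $b_i=0$ elsewhere. Then

$$D^{-1/2}\dot x^*=(I-\Pi_A)b,\qquad \sum_{l\in A}\dot\lambda_l^*a_l=\Pi_Ab. \tag{8}$$

Moreover, $\partial\lambda_l^*/\partial c_l=-1/h_l(A\setminus l)$ for $l\in A$.

*Proof:* By the implicit function theorem, the solution is differentiable and $A$ is locally constant. Differentiating the demands gives $D^{-1/2}\dot x^*=b-\sum_{l\in A}\dot\lambda_l^*a_l$. This vector is orthogonal to each $a_l$ with $l\in A$, because $R_l\dot x^*=0$. This proves (8). Finally, $\partial\lambda_A^*/\partial c_A=-H_A^{-1}$, whose diagonal is given by (6). ■

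## III. Decay of Sensitivities

By (8), the entries of $I-\Pi_A$ are the normalized sensitivities of the optimal rates. We show that they decay away from the diagonal.

Throughout this section we fix a source $o$, a radius $r$, and a possibly empty set $J$ of links used by $o$. We assume that $t_i=1$ within distance $r$ of $o$. Put

$$u_B=(I-\Pi_B)e_o,\qquad u=u_{A\setminus J}.$$

The set $J$ is needed only for the estimate on prices in Section IV.

The argument has three parts. We first find many shells around $o$ on which the route prices are moderate. We then drop from a shell every constraint whose price can safely be set to zero. The remaining constraints form a triangular system, which can be estimated directly.

### A. Patterns and levels

Let $\chi=\Delta^2$ and $W=\chi+2$. Color the links with $1,\dots,\chi$ so that links sharing a source have different colors. A greedy coloring suffices.

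Call link $l$ *typical* if $c_l\in[1/z_0,z_0]$, where the constant $z_0\ge2$ is chosen in Lemma 4. By Lemma 1 there is a constant $M$ such that $\Delta/M\le q_i\le M$ whenever $t_i=1$ and source $i$ uses only typical links.

Given $\lambda\in\Omega$, the *leader* of a source is the link of largest color among those on its route with $\lambda_l\ge1/M$, if there is one. The *pattern* of $\lambda$ consists of the list of leaders and the set $\{l:\lambda_l>M\}$. There are finitely many patterns. The following notions depend only on the pattern.

- A source is *regular* if it is within distance $r$ of $o$, has a leader, and uses no link with price above $M$.
- A source is *safe* if all sources within distance $W$ of it are regular.
- An edge between adjacent sources has cost $1$ if both are safe, and cost $0$ otherwise. The *level* of a source is the least cost of a path to it from $o$.

A regular source has $1/M\le q_i\le\Delta M$, so

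$$1/C\le x_i,d_i\le C. \tag{9}$$

At $\lambda^*$, a source within distance $r$ of $o$ is regular if all its links are typical. Levels of adjacent sources differ by at most one, and they differ only if both sources are safe.

**Lemma 4:** The constant $z_0$ can be chosen so that the following holds for $m=r-W\ge1$. With probability at least $1-e^{-m}$, every source at distance greater than $r$ from $o$ has level at least $m/2$.

*Proof:* Suppose some such source has a lower level. Take the first $m$ edges of a cheapest simple path to it. More than half of them have cost zero, so at least $m/4$ sources on this segment are unsafe.

The $W$-neighborhoods of these sources lie within distance $r$ of $o$. Each therefore contains a source using an atypical link. Let $V=\Delta^{2W+1}$. One link accounts in this way for at most $V$ unsafe sources. The $W$-neighborhood of the whole segment uses at most $2Vm$ links, and at least $m/(4V)$ of them must be atypical.

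Links are atypical independently, each with probability at most $p_0=Kz_0^{-1/K}$. There are at most $\Delta^{2m}$ segments. For $p_0\le1$, the probability in question is thus at most

$$\Delta^{2m}\,2^{2Vm}\,p_0^{m/(4V)}.$$

This is at most $e^{-m}$ once $z_0$ is large in terms of $\Delta$ and $K$. ■

We now fix a pattern $\zeta$ of positive probability and write $\mathbb E_\zeta$ for expectation conditioned on it.

### B. Dropping constraints

Call link $l$ *removable* if it leads no source, is not used by $o$, and every source within distance one of $I_l$ is regular.

**Lemma 5:** Let $l$ be removable. Let $\lambda$ have pattern $\zeta$ and $\lambda_l>0$, and obtain $\lambda'$ by setting $\lambda_l$ to zero. Then $\lambda'$ lies in $\Omega$ and has pattern $\zeta$. For every $B\subseteq A\setminus l$,

$$\rho(\lambda)\le C\,h_l(B)\,\rho(\lambda'), \tag{10}$$

$$\|u_B(\lambda)\|_{I_l}\le C\,\|u_B(\lambda')\|_{I_l}, \tag{11}$$

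where $A$ and $h_l(B)$ are evaluated at $\lambda$.

*Proof:* Every source in $I_l$ has a leader other than $l$, and $\lambda_l\le M$. So route prices stay positive and the pattern is unchanged. Only the sources in $I_l$ change their demands, and (9) holds for them at both price vectors.

By the Cauchy–Binet formula, $\det H_{A\setminus l}$ is a polynomial in the $d_i$ with nonnegative coefficients and degree at most one in each variable. At most $\Delta$ variables change, each by a bounded factor. Together with (6) and $h_l(A\setminus l)\le h_l(B)$, this gives

$$\det H_A(\lambda)\le C\,h_l(B)\det H_{A\setminus l}(\lambda').$$

At most $\Delta^2$ loads change, and they increase. The links concerned carry only regular sources, so their old and new loads lie in a fixed interval $[1/M',M']$. For any $y,y'$ in this interval and any link $k$, (2) gives

$$p_k(y)\le\kappa(M'+1)\int_{M'}^{M'+1}p_k\le C\,G_k(y').$$

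For $y\le y'$, it follows that $G_k(y)=G_k(y')+\int_y^{y'}p_k\le C\,G_k(y')$. Also $p_k(y)\le C\,p_k(y')$ by (2). These three inequalities compare the remaining factors of (7) and prove (10).

For (11), let $Q=D(\lambda)^{1/2}D(\lambda')^{-1/2}$ and $u'=u_B(\lambda')$. The diagonal matrices $Q$ and $Q^{-1}$ are bounded and agree with the identity outside $I_l$. In particular $Qe_o=e_o$.

Since $a_k(\lambda)=Qa_k(\lambda')$, the vector $Qu'-e_o$ lies in the span of $(a_k(\lambda))_{k\in B}$, and $Q^{-1}u'$ is orthogonal to that span. Hence

$$u_B(\lambda)=(I-\Pi_B(\lambda))Qu'=Q^{-1}u'+(I-\Pi_B(\lambda))(Q-Q^{-1})u'.$$

On $I_l$, both terms have norm at most $C\|u'\|_{I_l}$. ■

Applying Lemma 5 successively to a set $S$ of links would lose a factor $C^{|S|}$. We avoid this by dropping the constraints at independent random times.

**Lemma 6:** Let $S$ be a set of removable links, and let $Z$ contain all their sources. Both sets may depend on $\zeta$ but are otherwise deterministic. Then, with $C$ independent of $|S|$,

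$$\mathbb E_\zeta\|u_{A\setminus(J\cup S)}-u\|^2\le C\,\mathbb E_\zeta\|u\|_Z^2.$$

*Proof:* Give the links $l\in S$ independent uniform times $\theta_l\in[0,1]$, independent of $c$. Put

$$B_s=A\setminus\big(J\cup\{l\in S:\theta_l\le s\}\big).$$

The vectors $a_l$ remain those at $\lambda^*$. Since the spans are nested,

$$F(s):=\mathbb E_\zeta\|u_{B_s}-u\|^2=\mathbb E_\zeta\|u_{B_s}\|^2-\mathbb E_\zeta\|u\|^2.$$

This is a polynomial in $s$ with $F(0)=0$. If $a_l$ is independent of the vectors indexed by $B$, then adding $l$ to $B$ lowers $\|u_B\|^2$ by $\langle a_l,u_B\rangle^2/h_l(B)$. Differentiating one link at a time, as in Russo's formula, gives

$$F'(s)=\sum_{l\in S}\mathbb E_\zeta\left[\mathbf 1_{\{l\in A\}}\frac{\langle a_l,u_{B_s\setminus l}\rangle^2}{h_l(B_s\setminus l)}\right]. \tag{12}$$

Fix $l$ and the times of the other links. Write the corresponding term as an integral against $\rho$ over the pattern $\zeta$, and put $B=B_s\setminus l$. By (9) we have $\|a_l\|\le C$. Wherever $\rho(\lambda)>0$, Lemma 5 therefore gives

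$$\rho(\lambda)\frac{\langle a_l,u_B(\lambda)\rangle^2}{h_l(B)}\le C\,\rho(\lambda')\,\|u_B(\lambda')\|_{I_l}^2.$$

The right side does not depend on $\lambda_l$, which ranges over a subset of $(0,M]$. Moreover, $\lambda'$ has pattern $\zeta$, and $B$ is exactly the set $B_s$ associated with $\lambda'$. Integrating over $\lambda_l$, and then over the remaining variables, bounds the $l$-th term of (12) by

$$C\,\mathbb E_\zeta\big[\mathbf 1_{\{l\notin A\}}\|u_{B_s}\|_{I_l}^2\big].$$

Each source belongs to at most $\Delta$ of the sets $I_l$. Consequently

$$F'(s)\le C\,\mathbb E_\zeta\|u_{B_s}\|_Z^2\le 2C\big(\mathbb E_\zeta\|u\|_Z^2+F(s)\big).$$

Gronwall's inequality on $[0,1]$ proves the claim. ■

### C. Cutting at a level

Let $O_j$ be the set of sources of level greater than $j$, and let $g_j=\mathbb E_\zeta\|u\|_{O_j}^2$.

**Lemma 7:** For every $j\ge W$, we have $g_j\le C\,(g_{j-W}-g_{j+W})$.

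*Proof:* Let $X$ be the set of links carrying both a source in $O_j$ and a source outside it. All sources on these links are safe and have level $j$ or $j+1$. Let $Y$ and $Z$ be the sets of sources within distance $\chi$ and $\chi+1$ of them, respectively.

Levels in $Z$ lie in $(j-W,j+W]$, so $o\notin Z$. Every source within distance one of $Z$ is regular. Let $S$ consist of the links that are used by a source in $Y$ and lead no source. These links are removable, and their sources lie in $Z$.

Put $B=A\setminus(J\cup S)$ and write

$$u_B=e_o-\sum_{l\in B}v_la_l.$$

Let $\bar u$ agree with $u_B$ on $O_j$ and vanish elsewhere. For $l\in B\setminus X$, the support of $a_l$ is either disjoint from $O_j$ or contained in it. In the second case $\langle\bar u,a_l\rangle=\langle u_B,a_l\rangle=0$, so $\langle\bar u,a_l\rangle=0$ in both cases. Therefore

$$\|\bar u\|^2=\langle\bar u,u_B\rangle=-\Big\langle\bar u,\sum_{l\in B\cap X}v_la_l\Big\rangle.$$

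By (9) and the degree bound,

$$\|u_B\|_{O_j}^2\le C\sum_{l\in B\cap X}v_l^2. \tag{13}$$

It remains to bound these coefficients. Every link $k\in B$ used by a source in $Y$ leads some source. Choose one and call it $i(k)$. If $i(k)\in Y$, then

$$v_k=-\frac{(u_B)_{i(k)}}{\sqrt{d_{i(k)}}}-\sum_{k'}v_{k'}, \tag{14}$$

where $k'$ ranges over the other links of $B$ on the route of $i(k)$. Each $k'$ also leads some source, so its price is at least $1/M$. Since $k$ leads $i(k)$, the color of $k'$ is smaller than that of $k$. Moreover, $i(k')$ is adjacent to $i(k)$.

Start from $l\in B\cap X$ and substitute (14) repeatedly. The colors decrease, so the recursion has depth at most $\chi-1$, and all the sources it reaches lie in $Y$. Using (9), we obtain

$$|v_l|\le C\sum_{\operatorname{dist}(i,I_l)\le\chi}|(u_B)_i|.$$

These neighborhoods have bounded size and bounded overlap. So (13) gives $\|u_B\|_{O_j}^2\le C\|u_B\|_Z^2$, and hence

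$$\|u\|_{O_j}^2\le C\big(\|u\|_Z^2+\|u_B-u\|^2\big).$$

Take expectations and apply Lemma 6. Finally, $\mathbb E_\zeta\|u\|_Z^2\le g_{j-W}-g_{j+W}$. ■

**Theorem 1:** Suppose Assumptions 1–3 hold. There are constants $C,\gamma_0>0$, depending only on $\Delta,K,\kappa$, with the following property. Let $o$ be any source, $J$ any set of links used by $o$, and $r\ge0$ an integer. Suppose $t_i=1$ within distance $r$ of $o$. Then

$$\mathbb E\sum_{\operatorname{dist}(o,i)>r}\big(I-\Pi_{A\setminus J}\big)_{io}^2\le Ce^{-\gamma_0r}.$$

*Proof:* Since $g_{j+W}\le g_j$, Lemma 7 gives $g_{j+W}\le\vartheta g_{j-W}$ for $j\ge W$, where $\vartheta=C/(C+1)<1$. Also $g_0\le1$, because $\|u\|\le1$. Thus $g_j\le\vartheta^{\lfloor j/(2W)\rfloor}$ for every pattern of positive probability.

The event in Lemma 4 is a union of patterns. On each of them, all sources beyond distance $r$ lie in $O_j$ for every $j<(r-W)/2$. The other patterns contribute at most $e^{-(r-W)}$. Values $r\le W$ are covered by enlarging $C$. ■

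## IV. Algorithm

The *local problem* of radius $r$ at $o$ is the NUM formed by the sources within distance $r$ of $o$ and the links they use, with unchanged capacities. It ignores all other traffic. Denote its solution by $(\hat x,\hat\lambda)$. By Lemma 2, this solution is almost surely unique and satisfies linear independence and strict complementarity.

**Theorem 2:** Suppose Assumptions 1–3 hold, and let $(x^*,\lambda^*)$ solve (1). There are constants $C,\gamma>0$, depending only on $\Delta,K,\kappa$, such that for every source $o$, every link $l$ used by $o$, and every $r\ge1$,

$$\mathbb E\min\Big\{1,\ \Big|\ln\frac{\hat x_o}{x_o^*}\Big|+|\hat\lambda_l-\lambda_l^*|\Big\}\le C\,n\,e^{-\gamma r}.$$

Here $n\le N$ is the number of sources at distance exactly $r+1$ from $o$.

*Proof:* If $n=0$, the two problems coincide. Otherwise, let $\Gamma$ be the set of these $n$ sources. Give them the factor $t_i=\tau\in(0,1]$, and give all other sources the factor $1$. Denote the solution by $(x(\tau),\lambda(\tau))$. We integrate its derivative from $\tau=0$ to $\tau=1$.

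*Regularity of the path.* Fix $c$ outside the subspaces in the proof of Lemma 2. For $\tau$ in a compact subset of $(0,1]$, Lemma 1 and feasibility keep the rates in a compact subset of $(0,\infty)^N$. There the objective is uniformly strongly concave, and its gradient is Lipschitz in $\tau$. The feasible set is fixed. Adding the variational inequalities at two values of $\tau$ shows that $x(\tau)$ is locally Lipschitz. So is $q(\tau)$.

Near a given $\tau$, the prices are supported on the links saturated at $\tau$. These have independent rows, so $\lambda(\tau)$ is locally Lipschitz as well. By Lemma 2 and Fubini's theorem, almost surely (8) holds for almost every $\tau$.

*The limit $\tau\to0$.* By Lemma 1, the prices stay bounded, and the rates of the local sources stay bounded away from zero. Take any limit point of the local rates and prices. It satisfies stationarity and feasibility for the local problem.

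A local link carries only local sources and sources in $\Gamma$. If its limiting price is positive, then it is eventually saturated along the sequence, and the sources of $\Gamma$ on it have rates $O(\tau)$. So complementarity holds in the limit. By uniqueness, the limit is $(\hat x,\hat\lambda)$.

*The rate.* Let $z\ge2$. Let $\mathcal E$ be the event that all links used by $\Gamma$, by $o$ or by a neighbor of $o$ have capacities in $[1/z,z]$. Assumption 3 gives

$$\mathbb P(\mathcal E^c)\le Cnz^{-1/K}. \tag{15}$$

On $\mathcal E$, Lemma 1 gives $\|b\|\le z^C\sqrt n\,\tau^{1/(2K)}$. By (8),

$$\frac{|\dot x_o|}{x_o}\le\frac{\sqrt{d_o}}{x_o}\,\|b\|\,\|(I-\Pi_A)e_o\|_\Gamma.$$

Lemma 1 and Theorem 1 now yield

$$\mathbb E\big[\mathbf 1_{\mathcal E}|\dot x_o|/x_o\big]\le z^C\sqrt n\,\tau^{1/(2K)}e^{-\gamma_0r/2}. \tag{16}$$

*The price.* If $l\notin A$, then $\dot\lambda_l=0$. Otherwise put $\psi=(I-\Pi_{A\setminus l})a_l$ and $h=\|\psi\|^2$. The inner product of the second equation in (8) with $\psi$ gives $\dot\lambda_l=\langle\psi,b\rangle/h$. Since $\|\psi\|_\Gamma\le\sqrt h$,

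$$|\dot\lambda_l|\le\|b\|\,\|\psi\|_\Gamma^{1/2}\,h^{-3/4}. \tag{17}$$

We have $\psi=\sum_{i\in I_l}\sqrt{d_i}\,(I-\Pi_{A\setminus l})e_i$. Apply Theorem 1 at each $i\in I_l$, with radius $r-1$ and $J=\{l\}$. This gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\psi\|_\Gamma^2\big]\le z^Ce^{-\gamma_0r}.$$

Next, fix all capacities except $c_l$. The optimal prices form a supergradient of the concave optimal value, so $\lambda_l$ is nonincreasing in $c_l$. It lies in $[0,z^C]$ for $c_l\ge1/z$. By Lemma 3, its derivative is $-1/h$ at almost every $c_l$ for which $l\in A$. Since $p_l\le K$, integration in $c_l$ gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\{l\in A\}}/h\big]\le z^C.$$

Applying Hölder's inequality to (17), with exponents $4$ and $4/3$, we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal E}|\dot\lambda_l|\big]\le z^C\sqrt n\,\tau^{1/(2K)}e^{-\gamma_0r/4}. \tag{18}$$

Integrate (16) and (18) against $d\tau/\tau$ and add (15). The expectation in the theorem is at most

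$$z^C\sqrt n\,e^{-\gamma_0r/4}+Cnz^{-1/K}.$$

The choice $z=2e^{\beta r}$, with a sufficiently small constant $\beta>0$, completes the proof. ■

Theorem 2 leads to Algorithm 1. In one *round*, sources send messages to their links, and links reply to their sources. The *record* of a source consists of its identifier, its utility, its route and the capacities on that route. The local solves require no communication. They may use the semismooth Newton method of [1] or any other solver that finds the solution.

**Algorithm 1: Overlapping local solves with radius $r$**

```
/* Collect */
for r rounds do
    Each source forwards all records it knows to its neighbors
end
/* Solve, independently at each source o */
Solve the local problem of radius r at o
Send the rate of o and the computed link prices to the links of o
/* Restore feasibility */
Each link adopts the price sent by its lowest-numbered source
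Each link returns max(1, sum of reported rates / capacity)
Each source divides its rate by the largest number it receives
```

**Theorem 3:** Suppose Assumptions 1–3 hold, and let $0<\epsilon\le1/2$. Let $(\tilde x,\tilde\lambda)$ be the output of Algorithm 1, which takes $O(r)$ rounds. Then $\tilde x$ is feasible, and the following hold.

(i) For a suitable $r=O(\log(N/\epsilon))$, with probability at least $1-\epsilon$,

$$|\ln(\tilde x_i/x_i^*)|\le\epsilon\ \text{ for all } i,\qquad|\tilde\lambda_l-\lambda_l^*|\le\epsilon\ \text{ for all } l.$$

(ii) Suppose also that every ball of radius $s\ge1$ contains at most $Ks^\nu$ sources, for a fixed $\nu$. Then each message and each local problem in (i) consists of $O(\log^\nu(N/\epsilon))$ records. Moreover, $r=O(\log(1/\epsilon))$ suffices for the same guarantee at any one given source and its links, independently of $N$. The constants in (ii) may depend on $\nu$.

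*Proof:* The last step ensures feasibility. If the reported rates of a source and its neighbors are within a factor $e^{\epsilon/2}$ of optimal, then its divisor is at most $e^{\epsilon/2}$. Its final rate is then within a factor $e^\epsilon$ of optimal.

By Theorem 2 and Markov's inequality, the error for one source and one of its links exceeds $\epsilon/2$ with probability at most $Cne^{-\gamma r}/\epsilon$. For (i), use $n\le N$ and a union bound over at most $\Delta N$ pairs. For (ii), the size of a local problem is at most $Kr^\nu$, we have $n\le K(r+1)^\nu$, and only a bounded number of pairs matter for one source. ■

*Remark 2:* The same proof permits an error of $\epsilon/4$ in the log-rates and prices returned by the local solver.

## V. Lower Bounds

We now show that the noise cannot be omitted and that the logarithm cannot be improved. Consider a line with $N\ge3$ sources, in which link $l$ is shared by sources $l$ and $l+1$. In the first instance, all utilities are $\ln x$. In the second, $U_1$ is changed to $(1+\eta)\ln x$, where $\eta=1/250$.

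We allow randomized algorithms, unlimited message size, and prior knowledge of all routes and capacities. After $r$ rounds, the output of a source can depend only on the utilities within distance $r$.

**Theorem 4:** Let $r\ge1$ and $N=r+2$. In each of the following settings, every $r$-round algorithm has $|\ln(\tilde x_N/x_N^*)|\ge10^{-5}/N$ on one of the two instances, with the stated probability.

(i) For the fixed capacities $c=(3,2,\dots,2,3)$, the probability is at least $1/2$.

(ii) For $c_l=e^{\sigma\xi_l}$ with independent standard Gaussian $\xi_l$, the probability is at least $e^{-C_\sigma r}$, where $C_\sigma$ depends only on $\sigma$.

Hence accuracy $\epsilon<1/2$ with probability $1-\epsilon$ on all such lines requires $\Omega(1/\epsilon)$ rounds in (i) and $\Omega(\log(1/\epsilon))$ rounds in (ii).

*Proof:* Let $\mathcal F$ be the event that the first instance has optimal prices in $[1/4,1/2]^{N-1}$. On $\mathcal F$, all links are saturated and all rates $x_i$ lie in $[1,4]$.

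In (i), all optimal prices equal $1/2$, so $\mathcal F$ holds. In (ii), consider any price vector in this cube. Its loads lie in $[2,8]$, and $d_i=q_i^{-2}\ge1$. The rows of $R$ are independent and integral, so the Cauchy–Binet formula gives $\det H_A\ge1$. By (7),

$$\mathbb P(\mathcal F)\ge(p_{\min}/4)^{N-1},$$

where $p_{\min}>0$ is the minimum of the lognormal density on $[2,8]$.

Assume $\mathcal F$. The rates $x_i(s)=x_i-(-1)^is$ keep all links saturated. Let $f(s)$ be their total utility in the second instance. Then $f'(0)=\eta/x_1\in[\eta/4,\eta]$, and $N/25\le-f''(s)\le8N$ for $0\le s\le1/2$. So $f'$ vanishes at some

$$s_0\in\big[\eta/(32N),\ 25\eta/N\big].$$

Let $q_i'$ be the marginal utilities of the second instance at $x(s_0)$. We have

$$\sum_i|q_i'-q_i|\le2Ns_0+\eta\le51\eta<1/4.$$

The prices $\lambda_l'=\sum_{i\le l}(-1)^{l-i}q_i'$ therefore differ from the old ones by less than $1/4$, so they are positive. Since $f'(s_0)=0$, they satisfy $R^T\lambda'=q'$. Thus $x(s_0)$ solves the second instance.

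The two optimal values of $\ln x_N$ differ by at least $s_0/5\ge1/(40000N)$. Source $1$ is at distance $r+1$ from source $N$. Given $c$, the output of source $N$ therefore has the same distribution in both instances. Every output has error at least $10^{-5}/N$ in one of them. So one instance has such an error with probability at least $\mathbb P(\mathcal F)/2$. ■

In particular, on these lines no distributed method has an expected error that decays faster than exponentially in the number of rounds, uniformly in $N$.

## VI. Conclusion

For bounded degrees, utilities of bounded elasticity and capacities satisfying Assumption 3, the solution of NUM is determined with high probability by neighborhoods of logarithmic radius. This holds on every such topology and for every fixed positive level of Gaussian noise. Independent local solves then achieve an accuracy that requires polynomially many rounds for unperturbed capacities.

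The result has three main limitations. The rate $\gamma$ produced by the proof is extremely small for weak noise or large $\Delta$, so the theorems do not supply a practical radius. Noise of bounded support, including the uniform capacities in the experiments of [1], is not covered. Finally, on networks of exponential growth a local problem may be the whole network. We do not know whether short messages suffice in that case.
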